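\documentclass[aps,raggedbottom,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Second law and maximum work in Glosten-Milgrom markets with many securities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to universal constants, how much myopic informed traders can earn in a Glosten-Milgrom market. The hidden state has any law with a finite first moment on a complete separable metric space. Each round may bring public announcements and a new $1$-Lipschitz security. We first prove a second law: if a fraction $\nu$ of traders is informed, their expected gain is at most $2/\nu$ times the decrease of a state function, the $\epsilon$-entropy integrated over all resolutions. The constant $2$ is optimal. For $\nu\le1/2$ and every horizon $n$, we then show that the largest expected gain over all listing and announcement policies is of order $F_{n\nu^2}/\nu$, for an explicit free energy $F$ of the prior. If the state is a vector with covariance $\Sigma$ and only linear baskets of norm at most one are listed, the expected gain is $O(\tr\Sigma^{1/2}/\nu)$ for $\nu\le 1/2$, at every horizon. Gaussian priors attain this order in the long run.
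\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Touzo, Marsili and Zagier \cite{Touzo} discovered that the Glosten-Milgrom market \cite{GM} for an asset $Y$ worth $0$ or $1$ behaves like a Szil\'ard engine. Informed traders earn on average at most $TH(Y)$, where the temperature $T$ depends only on the fraction $\nu$ of traders who are informed. Carmier \cite{Carmier} derived this from an inequality for a single trade, and so obtained $\E[G_n]\le TI(Y;X_{1:n})$ for the gain after $n$ orders. He asked what happens with correlated assets or a moving value, and suggested that $\nu\sim n^{-1/2}$ is the best participation rate.

The second law of physics \cite{IT} says more than any bound for one engine. It has two halves:
\begin{quote}\itshape
There is a function of the state whose decrease bounds the mean work extracted by every protocol. A well chosen protocol extracts that much.
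\end{quote}
In a market, a protocol is the choice of which securities to write on the hidden state and of which news to release. Shannon's entropy cannot be the state function in general. It is infinite for a continuous state, and it does not distinguish a secret worth a cent from one worth a fortune.

We prove both halves, the second up to a universal factor, for markets in Lipschitz securities on a metric state space. The state function is the integral over $r$ of the information needed to locate the state within $r$. For $\nu\le1/2$ we also find the order of the maximal gain at every finite horizon and for every prior. Finally we treat markets restricted to linear baskets of assets. These obey a bound that can be much smaller, so that listing options can multiply the value of a secret by the square root of its dimension.

The closest earlier results are those of \cite{Touzo,Carmier}, which concern one binary asset. Markets with many securities have been studied in Kyle's framework \cite{CK,KT}, where the insider is strategic and orders are batched. A second relative is contextual search, in which a learner guesses the values of successive functions of a hidden state and is told the sign of each error. For classes of covering dimension $N$, Liu, Paes Leme and Schneider \cite{LLS} obtain total error $O(N^2)$ with exact feedback and $O(N\log n)$ with noisy feedback. For linear functions, Cosson et al.\ \cite{Cosson} use a trace-square-root potential to obtain expected error $24\tr\Sigma^{1/2}$ with exact feedback, and Sakaue \cite{Sakaue} finds the minimax rate on the unit ball with noisy feedback. Those learners choose their guesses. Our market maker has no such freedom, because competition fixes the quotes.

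Several tools are borrowed. Summing a one-step inequality by the chain rule is the method of \cite{Carmier}, and of \cite{RVR} for bandits. Mutual information was chained over scales in \cite{AAV}. Our state function is a relative of the majorizing measure functionals \cite{Talagrand} and of Liu's rate-distortion integral \cite{Liu}, which describe suprema of Gaussian processes. The lower bound uses the random partitions of Calinescu, Karloff and Rabani \cite{CKR} as analysed by Mendel and Naor \cite{MN}.

Section \ref{sec:result} describes the market and states three theorems. They are proved in Section \ref{sec:proof} and applied in Section \ref{sec:ill}. Section \ref{sec:disc} discusses what remains open.

\section{Notations and main results}
\label{sec:result}

The hidden state $Y$ has law $\mu$ on a complete separable metric space $(E,d)$. We assume $\E[d(Y,Y')]<\infty$, where $Y'$ is an independent copy of $Y$. A \emph{security} is a $1$-Lipschitz function $f\colon E\to\mathbb R$, and it is worth $f(Y)$. For example, $Y$ may be a vector of asset values with the supremum norm. Each asset is then a security, and so are calls, puts and best-of options.

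Fix $0<\nu<1$. Round $i$ has three stages.
\begin{enumerate}
\item Finitely many public \emph{announcements} may be made. These are random signals with a known law given $Y$ and the public history.
\item A security $f_i$ is listed, as a measurable function of the public history. We write $\cG_i$ for the public information at this point.
\item The market maker quotes an ask $a_i$ and a bid $b_i$, and a trader arrives. With probability $\nu$, independently of everything else, he is informed ($U_i=1$). He then buys ($X_i=1$) if $f_i(Y)>a_i$, sells ($X_i=-1$) if $f_i(Y)<b_i$, and abstains ($X_i=0$) otherwise. An uninformed trader ($U_i=0$) buys or sells with equal probabilities. The value of $X_i$ is public.
\end{enumerate}
The quotes break even: $a_i=\E[f_i(Y)|\cG_i,X_i=1]$ and $b_i=\E[f_i(Y)|\cG_i,X_i=-1]$. We write $\cH_n$ for the public information after round $n$. The informed traders gain
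\be
G_n=\sum_{i=1}^nU_i\left[(f_i(Y)-a_i)^++(b_i-f_i(Y))^+\right].
\ee
A \emph{protocol} is a rule for announcements and listings. The \emph{maximum work} $W_n$ is the supremum of $\E[G_n]$ over all protocols.

The model of \cite{Touzo,Carmier} is the case $E=\{0,1\}$, $f_i(y)=y$, without announcements. Its temperature $T=\left(\frac{1+\nu}2\log\frac{1+\nu}{1-\nu}\right)^{-1}$ satisfies $3/5\le\nu T\le1$ for $\nu\le1/2$, and $\nu T\to1$ as $\nu\to0$. The factor $1/\nu$ below can therefore be read as the temperature.

Call a random variable $M$ an \emph{$r$-measurement} if the conditional law of $Y$ given $M$ almost surely has a support of diameter at most $r$. Define
\be
H_r(Y)=\inf\{I(Y;M): M\text{ is an $r$-measurement}\},\qquad S(Y)=\int_0^\infty H_r(Y)\,dr .
\ee
The quantity $H_r$ is a version of Kolmogorov's $\epsilon$-entropy \cite{Kolmogorov}. For the conditional versions $H_r(Y|\cH)$ and $S(Y|\cH)$, we minimize $I(Y;M|\cH)$ over all $M$ such that the pair $(M,\cH)$ is an $r$-measurement.

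\begin{theorem}[Second law]
\label{th:law}
Let $0<\nu<1$ and $S(Y)<\infty$. For every protocol and every $n$,
\be
\boxed{\E[G_n]\le\frac2\nu\,\big(S(Y)-S(Y|\cH_n)\big)}
\ee
No constant smaller than $2$ is valid for all markets and all $\nu$.
\end{theorem}

For a binary asset $S(Y)=H(Y)$, and the bracket is $I(Y;X_{1:n})$. In that case \cite{Carmier} has the better constant $T$. The loss of a factor $2$ at high temperature is unavoidable already with six states.

To state the converse, let $B(y,r)$ denote the closed ball. For $0\le\tau\le\infty$, define a partition function and a free energy by
\be
Z_{r,\tau}(y)=\mu(B(y,r))+e^{-\tau}\big(1-\mu(B(y,r))\big),\qquad
F_\tau(Y)=-\int_0^\infty\E[\log Z_{r,\tau}(Y)]\,dr .
\ee
For finite $\tau$ we have $Z_{r,\tau}(y)=\E\exp(-\tau\one\{d(y,Y')>r\})$. Hence $F_\tau$ is concave and nondecreasing in $\tau$, with $F_0=0$ and $F_\tau\le\tau\,\E[d(Y,Y')]$. We shall check that
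\be
\label{eq:FS}
F_\infty(Y)\le S(Y)\le2F_\infty(Y).
\ee

\begin{theorem}[Maximum work]
\label{th:max}
Let $0<\nu\le1/2$. For every $n\ge1$,
\be
\boxed{\frac c\nu\,F_{n\nu^2}(Y)\le W_n\le\frac{11}\nu\,F_{n\nu^2}(Y)}
\ee
with $c=10^{-8}$. If $E$ is finite, announcements are unnecessary in the long run: the supremum of $\E[G_n]$ over $n$ and over protocols without announcements is at least $cS(Y)/\nu$.
\end{theorem}

\begin{corollary}
For $0<\nu\le1/2$, the expected gain is bounded uniformly over horizons and protocols if and only if $S(Y)<\infty$.
\end{corollary}
\begin{proof}
By monotone convergence $F_\tau\to F_\infty$ as $\tau\to\infty$. Apply Theorem \ref{th:max} and Eq.~(\ref{eq:FS}).
\end{proof}

In Euclidean space $\mathbb R^N$, a \emph{basket} is a security $f(y)=\langle u,y\rangle$ with $|u|\le1$.

\begin{theorem}[Baskets]
\label{th:basket}
There is a universal constant $C$ with the following property. Let $0<\nu\le1/2$, and let $Y\in\mathbb R^N$ have any law with finite covariance $\Sigma$. For every $n$ and every protocol that lists only baskets,
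\be
\boxed{\E[G_n]\le\frac C\nu\,\tr\Sigma^{1/2}}
\ee
If $Y$ is Gaussian, the supremum over $n$ and over such protocols is at least $\tr\Sigma^{1/2}/(4\nu)$.
\end{theorem}

We have not tried to optimize the constants in Theorems \ref{th:max} and \ref{th:basket}.

\section{Proof}
\label{sec:proof}

The upper bounds track what the market learns about blurred copies of $Y$. Call $M$ \emph{auxiliary} if it is conditionally independent of the whole market given $Y$. Any joint law of $(Y,M)$ can be realized in this way. If $I(M;Y)<\infty$, the chain rule \cite{Cover} gives
\be
\label{eq:chain}
\sum_{i=1}^nI(M;X_i|\cG_i)\le I(M;\cH_n)=I(M;Y)-I(M;Y|\cH_n).
\ee
It therefore suffices to compare gain and information in a single round. When we do so, all laws are conditional on the realized history $\cG_i$, we drop the index $i$, and we write $f$ for $f(Y)$.

\subsection{Bayesian quotes}

Put $p=\E f$, $A_+=\E(f-a)^+$, $A_-=\E(b-f)^+$ and $\kappa=2\nu/(1-\nu)$. The break-even conditions read
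\be
\label{eq:quotes}
a-p=\kappa A_+,\qquad p-b=\kappa A_- .
\ee
By monotonicity and continuity, each has exactly one solution. The expected gain of the round is $g=\nu(A_++A_-)$. We assume that $f$ is not almost surely constant, since otherwise $g=0$. Then $A_\pm>0$.

Let $\eps=\one\{f>a\}-\one\{f<b\}$ be the order an informed trader would send. Write $\pi_+,\pi_0,\pi_-$ for the probabilities of its three values, and $\bar\eps=\pi_+-\pi_-$ for its mean.

\begin{proposition}[P1]
The asymmetry $\delta=(A_+-A_-)/(A_++A_-)$ satisfies $|\delta|\le\nu$. If $\delta\bar\eps>0$, then also $|\delta|\le2\pi_0$.
\end{proposition}
\begin{proof}
Let $\alpha$ be the average of $\PP(f>y)$ over $y\in[p,a]$, and $\beta$ the average of $\PP(f<y)$ over $y\in[b,p]$. By Eq.~(\ref{eq:quotes}),
\[
A_+(1+\kappa\alpha)=\E(f-p)^+=\E(p-f)^+=A_-(1+\kappa\beta),
\qquad\text{so}\qquad
\delta=\frac{\kappa(\beta-\alpha)}{2+\kappa(\alpha+\beta)} .
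\]
As $\alpha,\beta\in[0,1]$, we get $|\delta|\le\kappa/(2+\kappa)=\nu$.

For the second claim, assume by symmetry that $\delta,\bar\eps>0$. We have $\alpha\ge\pi_+>\pi_-$ and $\pi_-\le\beta\le\pi_-+\pi_0$. Thus $\beta-\alpha\le\pi_0$ and $\alpha+\beta\ge1-\pi_0$. It follows that $\delta\le\min\{1,\pi_0/(1-\pi_0)\}\le2\pi_0$.
\end{proof}

Let $\tilde X$ be the order $X$ with abstentions replaced by a fair coin, so that $\PP(\tilde X=\pm1|Y)=(1\pm\nu\eps)/2$. For auxiliary $M$, write $\eps_M=\E[\eps|M]$. Data processing and Pinsker's inequality give
\be
\label{eq:pinsker}
I(M;X)\ge I(M;\tilde X)\ge\frac{\nu^2}2\,\E(\eps_M-\bar\eps)^2 .
\ee

\subsection{Entropic inequalities}

Let $P_\pm$ be the law of $X$ given $\eps=\pm1$, and let $\Lambda_\pm=\KL(P_\pm\|P_X)$ be its relative entropy with respect to the law of $X$. Put
\[
J(r)=\Lambda_+\PP(f>a+r)+\Lambda_-\PP(f<b-r).
\]

\begin{lemma}[L1]
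Every auxiliary $r$-measurement satisfies $I(M;X)\ge J(r)$. Moreover $\int_0^\infty J(r)\,dr\ge\nu g/2$.
\end{lemma}
\begin{proof}
Almost surely, $Y$ lies in the support of its conditional law given $M$. If $f(Y)>a+r$, then $f>a$ on all of this support, so the law of $X$ given $M$ is $P_+$. The same holds for $P_-$ if $f(Y)<b-r$. Since $I(M;X)=\E\KL(P_{X|M}\|P_X)$, the first claim follows.

An abstention has probability $\nu\pi_0$. Given $X\ne0$, the mean of $X$ is $\nu s$, with $s=\bar\eps/(1-\nu\pi_0)$. By Pinsker's inequality,
\[
\Lambda_\pm=\KL(P_\pm\|P_{X|X\ne0})-\log(1-\nu\pi_0)\ge\frac{\nu^2}2(1\mp s)^2+\nu\pi_0 .
\]
Consequently
\[
\int_0^\infty J(r)\,dr=A_+\Lambda_++A_-\Lambda_-\ge(A_++A_-)\left[\frac{\nu^2}2(1+s^2-2s\delta)+\nu\pi_0\right].
\]
If $s\delta\le0$, the bracket is at least $\nu^2/2$. If $s\delta>0$, then \textbf{(P1)} gives $s^2-2s\delta\ge-\delta^2\ge-2\pi_0$, and the bracket is again at least $\nu^2/2$.
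\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
An $r$-measurement remains one after conditioning on the public history. By \textbf{(L1)} and Eq.~(\ref{eq:chain}), every auxiliary $r$-measurement satisfies $\sum_i\E J_i(r)\le I(M;Y)-H_r(Y|\cH_n)$. Take the infimum over $M$, integrate in $r$, and apply the second part of \textbf{(L1)}. This proves the inequality.

For optimality, fix $\theta,\eta\in(0,1)$. Take six states $(j,*)$, $(j,+)$, $(j,-)$, with $j=\pm1$. Each $(j,*)$ has probability $\theta/2$, and each other state has probability $(1-\theta)/4$. States with different $j$ are at distance $2$. For equal $j$, put $(j,+)$ and $(j,-)$ at distance $2\eta$ from each other and $1+\eta$ from $(j,*)$.

List for one round the security $f(j,*)=j$, $f(j,\pm)=\pm\eta$. As $\nu\to0$ the quotes are $O(\nu)$. Hence $\eps$ is the sign of $f$, and $\E[G_1]=\nu(\theta+(1-\theta)\eta)+O(\nu^2)$.

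The metric is an ultrametric, so the balls of radius $r$ form a partition. The ball containing $Y$ is an $r$-measurement, and every $r$-measurement determines it. Therefore
\[
H_r(Y)-H_r(Y|X_1)=I(B(Y,r);X_1)=\frac{\nu^2}2\Var\big(\E[\eps|B(Y,r)]\big)+O(\nu^4).
\]
The variance equals $1$, $\theta$ and $\theta^2$ for $r$ in $[0,2\eta)$, $[2\eta,1+\eta)$ and $[1+\eta,2)$ respectively. Thus
\[
\lim_{\nu\to0}\frac{\nu\,\E[G_1]}{S(Y)-S(Y|X_1)}=\frac{2(\theta+(1-\theta)\eta)}{2\eta+(1-\eta)(\theta+\theta^2)} .
\]
This tends to $2$ when $\eta\to0$ and then $\theta\to0$.
\end{proof}

A market with little time cannot resolve fine scales. To account for this, we allow the measurement to fail.

\begin{lemma}[L2]
Let $\nu\le1/2$ and $\tilde J(r)=\frac{\nu^2}2\E\big[(\eps-\bar\eps)^2\one\{f\notin[b-2r,a+2r]\}\big]$. Every auxiliary $M$ with values in $E$ satisfies
\be
I(M;X)+2\nu^2\,\PP(d(Y,M)>r)\ge\tilde J(r).
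\ee
Moreover $\int_0^\infty\tilde J(r)\,dr\ge3\nu g/16$.
\end{lemma}
\begin{proof}
Let $\hat\eps$ equal $1$ if $f(M)>a+r$, $-1$ if $f(M)<b-r$, and $\bar\eps$ otherwise. Since $\eps_M$ is the best mean-square predictor of $\eps$ from $M$,
\[
\E(\eps_M-\bar\eps)^2\ge\E\left[(\eps-\bar\eps)^2-(\eps-\hat\eps)^2\right].
\]
If $d(Y,M)\le r$, then $\hat\eps\in\{\eps,\bar\eps\}$, and $\hat\eps=\eps$ whenever $f\notin[b-2r,a+2r]$. If $d(Y,M)>r$, we use $(\eps-\hat\eps)^2\le4$. The first claim now follows from Eq.~(\ref{eq:pinsker}). For the second,
\[
\int_0^\infty\tilde J(r)\,dr=\frac{\nu^2}4(A_++A_-)(1+\bar\eps^2-2\bar\eps\delta)\ge\frac{\nu g}4(1-\delta^2),
\]
and $\delta^2\le1/4$ by \textbf{(P1)}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:max} and of Eq.~(\ref{eq:FS})]
Let $\tau=n\nu^2$. Given $Y=y$, draw $M$ from the Gibbs measure $e^{-\tau\one\{d(y,m)>r\}}\mu(dm)/Z_{r,\tau}(y)$. Since $I(Y;M)\le\E\KL(P_{M|Y}\|\mu)$,
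\[
I(Y;M)+\tau\,\PP(d(Y,M)>r)\le-\E\log Z_{r,\tau}(Y).
\]
Summing \textbf{(L2)} over the rounds and using Eq.~(\ref{eq:chain}), we obtain $\sum_i\E\tilde J_i(r)\le-2\,\E\log Z_{r,\tau}(Y)$. Integration in $r$ gives $\E[G_n]\le32F_\tau/(3\nu)$.

If instead $M$ is drawn from $\mu$ conditioned on $B(Y,r)$, it is a $2r$-measurement. Hence $H_{2r}(Y)\le-\E\log\mu(B(Y,r))$. Conversely, let $M$ be any $r$-measurement and $C_M$ the support of $P_{Y|M}$. Then $C_M\subset B(Y,r)$, so
\[
I(Y;M)=\E\KL(P_{Y|M}\|\mu)\ge-\E\log\mu(C_M)\ge-\E\log\mu(B(Y,r)).
\]
Integrating these two bounds gives Eq.~(\ref{eq:FS}).
\end{proof}

\subsection{Extracting the work}
\label{subsec:lower}

Throughout this subsection $\nu\le1/2$. The lower bound in Theorem \ref{th:max} reduces to the following statement.

\begin{lemma}[L3]
Let $k\ge1$ be an integer. Suppose that $\mu$ has finite support and that all its atoms have mass at least $2^{-k}$. If $n\nu^2\ge21k$, then $W_n\ge S(Y)/(204800\,\nu)$.
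\end{lemma}

\begin{proof}[Proof of the boxed lower bound in Theorem \ref{th:max}]
Let $\tau=n\nu^2$. We open with a \emph{shortlist} of size $K$: draw $K-1$ independent samples from $\mu$, insert $Y$ at a uniformly random position, and announce the list. Its entries $Y_1,\dots,Y_K$ are independent with law $\mu$, and the posterior is their empirical measure $\hat\mu$. We have $\E[\hat\mu(B(Y_j,r))|Y_j]=Z_{r,\log K}(Y_j)$. By Eq.~(\ref{eq:FS}) and Jensen's inequality,
\[
\E[S(\hat\mu)]\ge\E[F_\infty(\hat\mu)]\ge F_{\log K}(Y).
\]

If $\tau\ge21$, take $k=\lfloor\tau/21\rfloor$ and $K=2^k$. Then $\tau/61\le\log K\le\tau$, so $F_{\log K}\ge F_\tau/61$ by concavity. Applying \textbf{(L3)} to $\hat\mu$ gives the claim. The protocol in \textbf{(L3)} is specified by one of finitely many labelled trees on the list, so it can be chosen measurably.

If $\tau<21$, take $K=2$ and list $d(\cdot,Y_1)$ in every round. Part (i) of \textbf{(P2)} below gives
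\[
\E[G_n]\ge\frac{\log2}{4\nu}(1-e^{-\tau/2})\,\E[d(Y,Y')]\ge\frac{\tau\,\E[d(Y,Y')]}{200\,\nu}\ge\frac{F_\tau}{200\,\nu}.\qedhere
\]
\end{proof}

To prove \textbf{(L3)} we sell the secret one binary question at a time. Let $h$ be the binary entropy and $v(\theta)=\theta(1-\theta)$. We need the fact that
\be
\label{eq:hv}
h(\theta)/\sqrt{v(\theta)}\ \text{ is a nondecreasing function of }v(\theta).
\ee
To see this, put $\theta=1/(1+e^{2x})$ with $x\ge0$, so that $\sqrt v=1/(2\cosh x)$. The ratio is $2[\cosh x\log(2\cosh x)-x\sinh x]$. Its derivative in $x$ is $2\sinh x\,[\log(2\cosh x)-x\coth x]$, and $\log(2\cosh x)\le x+e^{-2x}\le x\coth x$.

\begin{proposition}[P2]
Suppose that a security takes two values, differing by $\rho$, with posterior probabilities $\theta$ and $1-\theta$. List it repeatedly.
\begin{enumerate}
\item[(i)] The expected gain in $t$ rounds is at least $\frac\rho{4\nu}\big(h(\theta)-e^{-\nu^2t/2}\log2\big)$.
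\item[(ii)] There is a stopping time $\sigma$ with $\E e^{\nu^2\sigma/2}\le4$, up to which the expected gain is at least $\rho h(\theta)/(8\nu)$.
\end{enumerate}
If the value of the security is then announced, the posterior becomes the initial one conditioned on that value.
\end{proposition}
\begin{proof}
The quotes lie strictly between the two values. The orders thus depend on $Y$ only through the value of the security, which proves the last claim. Solving Eq.~(\ref{eq:quotes}), as in \cite{Carmier}, and bounding relative entropy by $\chi^2$, we find
\[
g=\rho\,\frac{2\nu(1-\nu)v(\theta)}{1-\nu^2(2\theta-1)^2},\qquad
I(f;X)\le\frac{4\nu^2v(\theta)}{1-\nu^2(2\theta-1)^2}.
\]
Hence $g\ge\rho I(f;X)/(4\nu)$. Let $\theta_t$ be the posterior probability after $t$ rounds. By telescoping, the expected gain up to a finite stopping time $\sigma$ is at least $\frac\rho{4\nu}(h(\theta)-\E h(\theta_\sigma))$.

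Write $v_t=v(\theta_t)$. By Bayes' rule, an order of conditional probability $q$ multiplies $v_t$ by $(1-\nu^2)/(4q^2)$. Therefore $\sqrt{v_t}\,(1-\nu^2)^{-t/2}$ is a martingale, and $v_{t+1}\ge v_t/3$. Eq.~(\ref{eq:hv}) gives $h\le2\sqrt v\log2$, and (i) follows.

For (ii), let $\sigma$ be the first time that $v_t\le v_0/4$. Then $v_{t\wedge\sigma}\ge v_0/12$, so optional stopping and monotone convergence give $\E(1-\nu^2)^{-\sigma/2}\le\sqrt{12}$. Finally $h(\theta_\sigma)\le h(\theta)/2$ by Eq.~(\ref{eq:hv}).
\end{proof}

Now let $\mu$ have finite support, and restrict attention to that support. A \emph{questionnaire} is a binary tree of subsets, whose root is the support and whose internal nodes $C$ are each split into two nonempty sets $C_0,C_1$. Such a question has \emph{gap} $d(C_0,C_1)$ and \emph{weight} $\mu(C)h(\mu(C_1)/\mu(C))$. The weights add up to the entropy of the partition into leaves.

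For $0<\rho\le d(C_0,C_1)$, the security $\min\{\rho,d(\cdot,C_0)\}$ equals $0$ on $C_0$ and $\rho$ on $C_1$. We say that it trades the question at \emph{stake} $\rho$. The difficulty is that every split of the support may have a tiny gap. We create large gaps by giving some answers away. Questions are accordingly marked \emph{free} or \emph{paid}. Set $\gamma=1/800$.

\begin{proposition}[P3]
Let $R>0$, and let $\cQ$ be a partition of the support into cells of diameter at most $R/4$. There is a questionnaire such that:
\begin{enumerate}
\item[(i)] the leaves have diameter at most $R$;
\item[(ii)] the paid questions have gap at least $\gamma R$;
\item[(iii)] the free questions have total weight at most $H(\cQ)/10$;
\item[(iv)] the branch to a leaf $C$ contains at most $1+\log_2(1/\mu(C))$ paid questions.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on the size of the support. Questions with an empty side are omitted. If $\cQ$ has one cell, we ask nothing.

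\emph{Case 1: some cell $Q_0$ has mass $1-\theta\ge1/2$.} The $200$ shells $\{j\gamma R<d(\cdot,Q_0)\le(j+1)\gamma R\}$, $0\le j<200$, are disjoint and miss $Q_0$. One of them has mass at most $\theta/200$. Ask for free whether $Y$ is in that shell. If it is not, ask as a paid question whether it is on the inner or the outer side. This question has gap at least $\gamma R$.

The inner side has diameter at most $3R/4$ and becomes a leaf. Apply the induction hypothesis to the shell and to the outer side, with their conditional laws and the traces of $\cQ$. Property (iv) holds because the outer side has mass at most $1/2$. By Eq.~(\ref{eq:hv}), $h(\theta/200)\le h(\theta)/10$. By concavity of entropy, the total free weight is therefore at most
\[
\tfrac1{10}h(\theta)+\tfrac1{10}\theta H(\cQ\,|\,Y\notin Q_0)=\tfrac1{10}H(\cQ).
\]

\emph{Case 2: all cells have mass less than $1/2$.} Then $H(\cQ)\ge\log2$. We use the random partition of \cite{CKR,MN}. Put $R_j=R/4+j\gamma R$. A \emph{trial} consists of a uniform index $j\in\{0,\dots,199\}$ and an infinite sequence of independent samples from $\mu$. Say that $y$ is \emph{captured} by a sample $z$ if $z$ is the first sample in $B(y,R_{j+1})$ and lies in $B(y,R_j)$.

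Points captured by the same sample form a cluster of diameter at most $R$. Suppose that $y$ is captured by $z$ and $y'$ by a later sample. Then $d(y',z)>R_{j+1}$ and $d(y,z)\le R_j$, so distinct clusters are more than $\gamma R$ apart. By the inequality of arithmetic and geometric means, $y$ is captured with probability
\[
\frac1{200}\sum_{j=0}^{199}\frac{\mu(B(y,R_j))}{\mu(B(y,R_{j+1}))}\ge\mu(B(y,R/4))^{1/200}\ge\mu(\cQ(y))^{1/200},
\]
where $\cQ(y)$ is the cell of $y$.

Run independent trials, and let $\ell(y)$ be the number of the first trial that captures $y$. Jensen's inequality gives $\E\log\ell(y)\le-\frac1{200}\log\mu(\cQ(y))$. We may thus fix an outcome of the trials for which $\sum_y\mu(y)\log\ell(y)\le H(\cQ)/200$. Comparing the law of $\ell(Y)$ with the law $\ell^{-10}/\zeta(10)$ on the positive integers gives
\[
H(\ell(Y))\le\tfrac1{20}H(\cQ)+\log\zeta(10)\le\tfrac1{10}H(\cQ).
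\]
Determine $\ell(Y)$ by free questions. Then determine the cluster of $Y$ in that trial by paid questions, following a Shannon code \cite{Cover} for its conditional law. Each paid question separates unions of clusters, which gives (ii). The code lengths give (iv).
\end{proof}

\begin{proposition}[P4]
Let the support have diameter $D>0$. There is a questionnaire whose paid questions carry stakes, not exceeding their gaps or $\gamma D/4$, such that
\[
\mathcal V:=\sum_{\rm paid}\text{\rm stake}\times\text{\rm weight}\ge\gamma S(Y)/8 .
\]
If all atoms have mass at least $2^{-k}$, with $k\ge1$ an integer, then $D\le2^{k+1}S(Y)$. In that case there is also such a questionnaire with $\mathcal V\ge\gamma S(Y)/16$ and at most $3k$ paid questions on each branch.
\end{proposition}
\begin{proof}
Let $r_j=4^{-j}D$, and let $\cP_0$ be the trivial partition. At stage $j\ge1$, apply \textbf{(P3)} inside each cell of $\cP_{j-1}$ with $R=r_j$. For $\cQ$, take a partition of that cell of least entropy among those with diameters at most $r_{j+1}$. Give the paid questions the stake $\gamma r_j$, and let $\cP_j$ be the resulting partition. After finitely many stages only singletons remain.

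Put $\Delta_j=H(\cP_j)-H(\cP_{j-1})$, which is the total weight of stage $j$. Inside each cell of $\cP_{j-1}$, the partition $\cP_{j+1}$ is a competitor for $\cQ$. The free weight of stage $j$ is therefore at most $(\Delta_j+\Delta_{j+1})/10$. Since $r_j=4r_{j+1}$,
\[
\mathcal V\ge\gamma\sum_{j\ge1}r_j\Big(\Delta_j-\frac{\Delta_j+\Delta_{j+1}}{10}\Big)\ge\frac\gamma2\sum_{j\ge1}r_j\Delta_j .
\]
The cell of $\cP_j$ containing $Y$ is an $r_j$-measurement, so
\[
S(Y)\le\sum_{j\ge1}(r_{j-1}-r_j)H(\cP_j)=4\sum_{j\ge1}r_j\Delta_j .
\]
This proves the first claim.

Now let all atoms have mass at least $1/K$, with $K=2^k$. A ball of radius $r<D/2$ misses some atom, so $S(Y)\ge F_\infty(Y)\ge D/(2K)$. Keep only the first $k+1$ stages. The value lost is at most $\gamma r_{k+2}\log K\le\gamma D/(32K)\le\gamma S(Y)/16$. The bounds in \textbf{(P3)}(iv) telescope along a branch, and leave at most $(k+1)+k\le3k$ paid questions.
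\end{proof}

\begin{proof}[Proof of \textbf{(L3)}]
We may assume $D>0$. Follow the second questionnaire of \textbf{(P4)}. Announce the answers to free questions at once. Trade each paid question at its stake until the stopping time of \textbf{(P2)}, and then announce its answer. After reaching a leaf, list a constant.

Without a deadline, the expected gain is at least $\mathcal V/(8\nu)\ge\gamma S(Y)/(128\nu)$. By successive conditioning, the total duration $\sigma_*$ satisfies $\E e^{\nu^2\sigma_*/2}\le4^{3k}$. Each round yields a conditional expected gain of at most $\nu\gamma D/4$. Using $x^+\le e^x$, the expected gain after round $n$ is at most
\[
\frac{\nu\gamma D}4\,\E(\sigma_*-n)^+\le\frac{\gamma D}{2\nu}\,64^ke^{-n\nu^2/2}\le\frac{\gamma S(Y)}\nu\big(128\,e^{-21/2}\big)^k\le\frac{\gamma S(Y)}{256\,\nu}.
\]
Hence $\E[G_n]\ge\gamma S(Y)/(256\nu)$.
\end{proof}

\begin{proof}[Proof of the last claim of Theorem \ref{th:max}]
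Let $E$ be finite. Let $\Gamma(\mu)$ be the supremum of the expected gain over finite horizons and protocols without announcements. Let $\Gamma_*\le\Gamma$ be its lower semicontinuous envelope on the simplex of priors.

Suppose that the support of $\mu$ is split into $C_0$ and $C_1$. Trade this question for $t$ rounds, at a stake $\rho$ equal to its gap. Denote the posterior by $\mu_t$. The quotes depend continuously on the posterior, and under $\mu$ they stay in $(0,\rho)$. So, as $\mu'\to\mu$, each of the $2^t$ sequences of purchases and sales has a probability, conditional expected gains and a posterior under $\mu'$ that converge to those under $\mu$. Continuing almost optimally after each sequence gives
\[
\Gamma_*(\mu)\ge\E_\mu[G_t]+\E_\mu[\Gamma_*(\mu_t)] .
\]
As $t\to\infty$, $\mu_t$ converges almost surely to $\mu$ conditioned on the true answer. By Fatou's lemma and \textbf{(P2)}(i),
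\[
\Gamma_*(\mu)\ge\frac{\rho\,h(\mu(C_1))}{4\nu}+\sum_{j=0,1}\mu(C_j)\,\Gamma_*\big(\mu(\cdot|C_j)\big).
\]
Apply this at every question, free or paid, of the first questionnaire of \textbf{(P4)}. We obtain $\Gamma(\mu)\ge\mathcal V/(4\nu)\ge S(Y)/(25600\,\nu)$.
\end{proof}

\subsection{Linear baskets}

Here $\nu\le1/2$. The natural measurement is $M_r=Y+r\Xi$, with $\Xi$ an independent standard Gaussian vector, because it estimates each basket to within about $r$. Its mutual information with the orders is not enough, however: a rare and large mispricing is hidden by the tails of the noise. We therefore also track the covariance that remains after the measurement.

For $t>0$ and public information $\cG$, define
\[
\Psi_{r,t}(\cG)=\E\log\det\big(\mathrm{Id}+t^{-2}\Cov(Y|M_r,\cG)\big),\qquad L(t)=\log\det(\mathrm{Id}+t^{-2}\Sigma).
\]
We shall repeatedly use the following consequence of the law of total covariance and Jensen's inequality.
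\begin{quote}
$(*)$ The expectation of a concave nondecreasing function of a conditional covariance cannot increase when one conditions on more.
\end{quote}
In a single round, let $\Delta\Psi_{r,t}\ge0$ be the decrease of $\Psi_{r,t}$ caused by observing $X$. Put
\[
\cD(r)=I(M_r;X)+\int_0^r\frac{2t}{r^2}\,\Delta\Psi_{r,t}\,dt .
\]

\begin{lemma}[L4]
If the listed security is a basket, then $\int_0^\infty\cD(r)\,dr\ge\nu g/140000$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:basket}]
The Gaussian channel bound \cite{Cover} gives $I(Y;M_r)\le L(r)/2$. By $(*)$, $\Psi_{r,t}$ is nonincreasing in time and lies between $0$ and $L(t)$. Together with Eq.~(\ref{eq:chain}), this gives
\[
\sum_i\E\,\cD_i(r)\le\frac{L(r)}2+\int_0^r\frac{2t}{r^2}L(t)\,dt .
\]
The integral of the right side over $r$ is $\frac52\int_0^\infty L(t)\,dt=\frac{5\pi}2\tr\Sigma^{1/2}$. The upper bound follows from \textbf{(L4)}.

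For Gaussian $Y$, let $y_1,\dots,y_N$ be the coordinates of $Y-\E Y$ in an eigenbasis of $\Sigma$. Announce all the $|y_j|$. The signs remain independent and fair. Trading the coordinates one after the other, each for a long time, yields by \textbf{(P2)} a supremum of at least
\[
\frac{\log2}{2\nu}\sum_j\E|y_j|=\frac{\log2}{\nu\sqrt{2\pi}}\tr\Sigma^{1/2}\ge\frac{\tr\Sigma^{1/2}}{4\nu}.\qedhere
\]
\end{proof}

It remains to prove \textbf{(L4)}. Rescaling a nonzero basket to $|u|=1$ increases $g$ and leaves the orders unchanged, so we assume $|u|=1$. Write $x=f-a$ and $M=M_r$.

\begin{proposition}[P5]
For all $r,t>0$,
\[
\Delta\Psi_{r,t}\ge\frac{\nu^2}6\,\E\left[\left(\frac{\Cov(x^2,\eps|M)}{\E[x^2|M]+t^2}\right)^2\right].
\]
\end{proposition}
\begin{proof}
We condition on $M$ throughout. For a positive definite matrix $P$, we have $\log\det P=\log\langle u,Pu\rangle+\log\det P'$. Here the Schur complement $P'$ is the quadratic form $w\mapsto\min_\lambda\langle w+\lambda u,P(w+\lambda u)\rangle$ on $u^\perp$. It is concave and nondecreasing in $P$, and so is $\log\det P'$. Apply this to $P=\Cov(Y)+t^2\mathrm{Id}$. By $(*)$, it suffices to bound from below the expected decrease of $\log V$, where $V=\Var(x)+t^2$, when only $\tilde X$ is observed.

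By Bayes' rule, any integrable function $\phi$ of $Y$ satisfies
\[
\E[\phi|\tilde X]=\E\phi+\omega\Cov(\phi,\eps),\qquad\omega=\frac{\nu\tilde X}{1+\nu\eps_M\tilde X},
\]
with $\E\omega=0$ and $\E\omega^2\ge\nu^2$. Let $m=\E x$, $c_1=\Cov(x,\eps)$ and $c_2=\Cov((x-m)^2,\eps)$. The observation multiplies $V$ by $1+\xi-\eta$, where $\xi=\omega c_2/V$ and $\eta=\omega^2c_1^2/V$.

The density of the new posterior with respect to the old is at most $(1+\nu)/(1-\nu)\le3$, so $0<1+\xi\le3$. Therefore
\[
\log(1+\xi-\eta)\le\log(1+\xi)-\eta/3\le\xi-\xi^2/6-\eta/3 .
\]
The expected decrease of $\log V$ is thus at least
\[
\nu^2\Big(\frac{c_2^2}{6V^2}+\frac{c_1^2}{3V}\Big)\ge\frac{\nu^2(c_2+2mc_1)^2}{6V^2+12m^2V}\ge\frac{\nu^2\Cov(x^2,\eps)^2}{6(V+m^2)^2},
\]
where the first step is the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof of \textbf{(L4)}]
Replacing $f$ by $-f$ if necessary, assume $\bar\eps\le0$. Let $x^\pm$ be the positive and negative parts of $x$, and $V_\pm=\E[(x^\pm)^2|M]$. Eq.~(\ref{eq:pinsker}) gives $I(M;X)\ge\frac{\nu^2}8\PP(\eps_M>1/2)$.

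On the event where $\eps_M\le1/2$ and $V_+\ge6V_-$, we have
\[
\Cov(x^2,\eps|M)\ge(1-\eps_M)V_+-(1+\eps_M)V_-\ge V_+/4 .
\]
If also $t^2\le V_+$, then $\E[x^2|M]+t^2\le13V_+/6$. The integrand in \textbf{(P5)}, including its prefactor, is then at least $\nu^2/500$. Combining the two cases,
\[
\cD(r)\ge\frac{\nu^2}{500}\,\E[\Theta],\qquad\Theta=\min\{1,V_+/r^2\}\,\one\{V_+\ge6V_-\}.
\]

Markov's inequality gives $\PP(x>r|M)\le\min\{1,V_+/r^2\}$. Hence $\Theta\ge\PP(x>r|M)-6V_-/r^2$, whether or not $V_+\ge6V_-$. Since $\Theta\ge0$, we may keep this bound only on the event $\{\langle u,M\rangle-a>3r\}$, which is determined by $M$.

Now $\langle u,M\rangle-a=x+r\langle u,\Xi\rangle$, and $\langle u,\Xi\rangle$ is standard normal and independent of $Y$ given the public history. Writing $\bar\Phi$ for the normal tail function, we get
\[
\E[\Theta]\ge\bar\Phi(2)\,\PP(x>r)-6\,\E\big[(x^-/r)^2\,\bar\Phi(3+x^-/r)\big].
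\]
The integral of the right side over $r>0$ is $\bar\Phi(2)A_+-6\,\E[x^-]\int_3^\infty\bar\Phi$. By Eq.~(\ref{eq:quotes}), $\E[x^-]=(1+\kappa)A_+\le3A_+$. Also $\bar\Phi(2)>0.0227$ and $\int_3^\infty\bar\Phi<0.0004$. The integral is therefore at least $A_+/70$. Finally \textbf{(P1)} gives $A_-\le3A_+$, so $g\le4\nu A_+$, and the lemma follows.
\end{proof}

\section{Illustrations}
\label{sec:ill}

In this section $\nu\le1/2$ and $\tau=n\nu^2$. The symbol $\asymp$ means equality up to constant factors.

\subsection{Optimal participation rate}

Theorem \ref{th:max} can be written $W_n\asymp\sqrt n\,F_\tau/\sqrt\tau$. This confirms, for the maximum work, the scaling proposed in \cite{Carmier}.

\begin{corollary}
Let $0<S(Y)<\infty$ and $n\ge4$. Then $\sup_{\nu\le1/2}W_n\asymp\sqrt n$. Every $\nu\le1/2$ that achieves half of this supremum satisfies $\nu\asymp n^{-1/2}$. The constants depend only on the law of $Y$.
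\end{corollary}
\begin{proof}
The choice $\tau=1$ gives $W_n\ge cF_1\sqrt n$, with $F_1>0$. On the other hand, $F_\tau/\sqrt\tau\le\min\{\sqrt\tau\,\E[d(Y,Y')],\,S(Y)/\sqrt\tau\}$. This is bounded, and it tends to zero both as $\tau\to0$ and as $\tau\to\infty$.
\end{proof}

The rule can fail when $S(Y)=\infty$. Take infinitely many independent assets, the $j$th uniform on $[0,j^{-\alpha}]$ with $\alpha>0$, and use the supremum norm. For every state $y$,
\[
\sum_j\log^+\frac{j^{-\alpha}}{2r}\le-\log\mu(B(y,r))\le\sum_j\log^+\frac{j^{-\alpha}}r .
\]
Both sides are of order $r^{-1/\alpha}$ for $r\le1/4$. For $\tau\ge1$ we have $-\log Z_{r,\tau}(y)\asymp\min\{\tau,-\log\mu(B(y,r))\}$. Hence, for $n\nu^2\ge1$ and with constants depending on $\alpha$,
\be
W_n\asymp
\begin{cases}
1/\nu,&\alpha>1,\\
\log(1+n\nu^2)/\nu,&\alpha=1,\\
n^{1-\alpha}\nu^{1-2\alpha},&\alpha<1 .
\end{cases}
\ee
Zipf's law $\alpha=1$ is the threshold at which a bounded secret yields unbounded profit. For $\alpha<1/2$, the best $\nu$ is of order one.

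\subsection{Options against baskets}

\begin{corollary}
Let $Y$ be uniform on the Euclidean unit ball of $\mathbb R^N$. With announcements allowed, the supremum of the expected gain over horizons and protocols is of order $\sqrt N/\nu$ if only baskets are listed. It is of order $N/\nu$ if call options on baskets are listed, and also if all securities are listed.
\end{corollary}
\begin{proof}
We have $\tr\Sigma^{1/2}\le\sqrt N$, so Theorem \ref{th:basket} gives the upper bound for baskets. The signs of the coordinates are independent and fair given their absolute values, whose expected sum is of order $\sqrt N$. The protocol used above for Gaussian priors therefore matches this bound.

By convexity $\mu(B(y,r))\ge(r/2)^N$ for $r\le2$. Thus $F_\infty\le2N$ and $W_n\le22N/\nu$.

For the lower bound with calls, announce a shortlist of size $2^N$. Since $\PP(|Y-Y'|\le1/4)\le4^{-N}$, its points are more than $1/4$ apart with probability at least $1/2$. On this event, let $y$ be a remaining point of largest norm and $u=y/|y|$. Every other remaining point $y'$ satisfies $\langle u,y-y'\rangle\ge|y-y'|^2/2\ge1/32$. The call on $\langle u,\cdot\rangle$ struck at $|y|-1/32$ thus pays $1/32$ at $y$ and $0$ at the other points. Trade it for a long time, announce its value, and repeat. The weights of these questions add up to $N\log2$, so \textbf{(P2)} gives a supremum of at least $N\log2/(256\nu)$.
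\end{proof}

\subsection{Moving values}

A moving value needs no separate argument. Let $Y=(Y_1,\dots,Y_n)$ be the path of an integrable real process, with the supremum norm, and list $f_i(Y)=Y_i$. The informed trader of round $i$ uses only the current value, and his gain is measured against it. Theorem \ref{th:law} and the upper bound of Theorem \ref{th:max} apply, with no Markov or stationarity assumption. The lower bound concerns the larger market in which path-dependent securities and announcements about the whole path are allowed.

\section{Discussion}
\label{sec:disc}

The bound of \cite{Touzo,Carmier} reflects a general law. A secret is worth, up to a constant, the temperature times its entropy summed over all price resolutions. A deadline caps the usable information at about $n\nu^2$ nats per resolution. The proofs fit together as follows:
\[
P1\Rightarrow L1\Rightarrow\text{Theorem \ref{th:law}},\qquad
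(P1,P5)\Rightarrow L4,\qquad(L4,P2)\Rightarrow\text{Theorem \ref{th:basket}},
\]
\[
P1\Rightarrow L2,\qquad P3\Rightarrow P4,\qquad(P2,P4)\Rightarrow L3,\qquad(L2,L3,P2,P4)\Rightarrow\text{Theorem \ref{th:max}} .
\]

The protocol that extracts the work gives part of the secret away. Disclosure separates the remaining possibilities from each other, and each remaining bit can then be sold at a higher stake. At short horizons this cannot be avoided. For the uniform law on a ball in dimension $N$, concentration of measure limits the gain of one round without announcements to $O(\nu/\sqrt N)$, whereas $W_1\asymp\nu$.

Three questions remain. The first is to find the state function of an arbitrary menu of securities. We have characterized the menu of all Lipschitz payoffs, but for baskets the bound $\tr\Sigma^{1/2}/\nu$ need not be attained by every prior. The second is to find the exact limit of $\nu\sup_nW_n$ as $\nu\to0$, since our constants are far apart. The third is to go beyond the expected gain of myopic traders, by treating its fluctuations or by letting insiders forgo a profitable trade in order to conceal what they know.

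\begin{thebibliography}{99}
\bibitem{Touzo} L. Touzo, M. Marsili and D. Zagier, \emph{Information thermodynamics of financial markets: the Glosten-Milgrom model}, J. Stat. Mech. (2021) 033407, arXiv:2010.01905.
\bibitem{GM} L. R. Glosten and P. R. Milgrom, \emph{Bid, ask and transaction prices in a specialist market with heterogeneously informed traders}, J. Financ. Econ. \textbf{14}, 71 (1985).
\bibitem{Carmier} P. Carmier, \emph{Generalized second law of thermodynamics in the Glosten-Milgrom model}, arXiv:2209.15429.
\bibitem{IT} J. M. R. Parrondo, J. M. Horowitz and T. Sagawa, \emph{Thermodynamics of information}, Nature Phys. \textbf{11}, 131 (2015).
\bibitem{CK} J. Caball\'e and M. Krishnan, \emph{Imperfect competition in a multi-security market with risk neutrality}, Econometrica \textbf{62}, 695 (1994).
\bibitem{KT} C. Keller and M. C. Tseng, \emph{An infinite-dimensional insider trading game}, arXiv:2602.21125.
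\bibitem{LLS} A. Liu, R. Paes Leme and J. Schneider, \emph{Optimal contextual pricing and extensions}, arXiv:2003.01703.
\bibitem{Cosson} R. Cosson, F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme and M. Russo, \emph{Contextual search and bilateral trade with a trace-square-root potential}, arXiv:2611.09615.
\bibitem{Sakaue} S. Sakaue, \emph{Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization}, arXiv:2611.27572.
\bibitem{RVR} D. Russo and B. Van Roy, \emph{An information-theoretic analysis of Thompson sampling}, J. Mach. Learn. Res. \textbf{17}(68), 1 (2016).
\bibitem{AAV} A. R. Asadi, E. Abbe and S. Verd\'u, \emph{Chaining mutual information and tightening generalization bounds}, Adv. Neural Inf. Process. Syst. \textbf{31} (2018).
\bibitem{Talagrand} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. \textbf{159}, 99 (1987).
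\bibitem{Liu} J. Liu, \emph{Simple and sharp generalization bounds via lifting}, arXiv:2508.18682.
\bibitem{CKR} G. Calinescu, H. Karloff and Y. Rabani, \emph{Approximation algorithms for the 0-extension problem}, SIAM J. Comput. \textbf{34}, 358 (2005).
\bibitem{MN} M. Mendel and A. Naor, \emph{Ramsey partitions and proximity data structures}, J. Eur. Math. Soc. \textbf{9}, 253 (2007), arXiv:cs/0511084.
\bibitem{Kolmogorov} A. N. Kolmogorov, \emph{On the Shannon theory of information transmission in the case of continuous signals}, IRE Trans. Inf. Theory \textbf{2}, 102 (1956).
\bibitem{Cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006).
\end{thebibliography}

\end{document}
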